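# The Critical Inertia of Averaged Ball-relaxed Projections for Two or More Smooth Strongly Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines how much inertia an anchored ball-relaxed projection method tolerates when the usual safeguard on the inertial term is removed. We consider $s\ge2$ strongly convex constraints in Hilbert space, with Lipschitz gradients and condition numbers at most $\kappa$. The projections are averaged with fixed weights, and no output constraint is active. As $\kappa\to\infty$, the supremum of the bounds on the inertial parameters that guarantee convergence is
$$\frac13+(1+o(1))\frac{\pi^2}{9(\log_\lambda\kappa)^2}.$$
Here $\lambda=2$ if the balls are built at the current iterate, and $\lambda=5/2$ if they are built at the extrapolated point. Below this threshold the method converges strongly. Above it, an orbit in $\ell^2$ can fail to converge even weakly, although the inertia is constant and a strictly feasible point exists.

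**Keywords:** Split feasibility problem; Ball relaxation; Inertial method; Condition number; Counterexample

**MSC:** 47J25; 65K05; 90C25

## 1. Introduction

The split feasibility problem, posed by Censor and Elfving [6] in 1994, asks for a point of a closed convex set $C$ whose image under a bounded linear operator lies in a closed convex set $Q$. Byrne [5] solved it with the CQ algorithm, which projects onto both sets. For sets described by convex inequalities, Yang [21] replaced them by half-spaces, and López et al. [13] gave a step size that needs no operator norm.

In 2018, Yu et al. [22] used strong convexity to obtain smaller relaxations. If $c$ is $\varrho$-strongly convex and differentiable, then for every base point $b$ the set $\{c\le0\}$ lies in the ball
$$\Big\{z:\ c(b)+\langle\nabla c(b),z-b\rangle+\frac\varrho2\|z-b\|^2\le0\Big\}.\tag{1.1}$$

Reich et al. [17] introduced the problem with several output sets. Taddele, Sriwongsa and Kaewkhao [18] also allowed several input sets, so that one seeks
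$$x^*\in\Omega:=\Big(\bigcap_{i=1}^sC_i\Big)\cap\Big(\bigcap_{j=1}^rT_j^{-1}(Q_j)\Big).\tag{1.2}$$
With balls $\widetilde C_{ik}$, $\widetilde Q_{jk}$ of the form (1.1) and a self-adaptive step size $\tau_k$, their method is
$$\begin{aligned}y_k&=x_k+\beta_k(x_k-x_{k-1}),\\ x_{k+1}&=\sum_{i=1}^s\alpha_i^kP_{\widetilde C_{ik}}\Big(\upsilon_ku+(1-\upsilon_k)\Big(y_k-\tau_k\sum_{j=1}^r\delta_jT_j^*(I-P_{\widetilde Q_{jk}})T_jy_k\Big)\Big).\end{aligned}\tag{1.3}$$
Their strong convergence theorem permits any bound $\beta_k\le\beta<1$, subject to the safeguard
$$\beta_k\max\{\|x_k-x_{k-1}\|,\|x_k-x_{k-1}\|^2\}\le\varepsilon_k=o(\upsilon_k).\tag{1.4}$$
The balls in [18] are defined at $x_k$, while the proof and the experiments use $y_k$. We treat both choices.

Condition (1.4) makes the inertial term negligible in comparison with the anchor. Without such a condition, the classical sufficient bound is $\beta<1/3$. Alvarez and Attouch [1] obtained it for the proximal method with nondecreasing $\beta_k$; see Maingé [14] for fixed point iterations.

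For one constraint, relaxed projections with inertia are closely related to Polyak steps with momentum [3, 20]. In particular, projecting $y_k$ onto the half-space built at $x_k$ uses the positive part of the heavy-ball step size of Wang et al. [20]. For the heavy-ball method with a fixed step size, cycles were constructed in [8, 12], and the sharp convergence threshold under Polyak's tuning was found in [15]. These results concern a single function and do not give the threshold for averaged projections.

This raises the question of how large $\beta$ can be in (1.3) when (1.4) is dropped. We answer it, with the exact leading constant, when the weights are constant and the output step vanishes. This case is Algorithm A in Section 3.

Let $\beta^*(\kappa)$ be the supremum of all $\beta$ with the following property: Algorithm A converges strongly for every choice of $\beta_k\in[0,\beta]$, in every Hilbert space, for all data satisfying Assumption 3.1 with the given weights and the given $\kappa$.

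**Theorem 1.1.** *Fix $s\ge2$ and positive weights $\alpha_1,\dots,\alpha_s$ with sum $1$. Let $\lambda=2$ for balls built at $x_k$, and $\lambda=5/2$ for balls built at $y_k$. Then*
$$\lim_{\kappa\to\infty}\Big(\beta^*(\kappa)-\frac13\Big)(\log_\lambda\kappa)^2=\frac{\pi^2}9 .$$

The limit depends neither on $s$ nor on the weights. Building the balls at $y_k$ enlarges the excess over $1/3$ by the asymptotic factor $(\log_2\frac52)^2\approx1.75$.

The convergence proof combines an energy of Alvarez–Attouch type with a discrete Wirtinger inequality (compare [7]). The example is the main part of the paper. As in [8], we prescribe an orbit first and then recover the functions by smooth convex interpolation [2, 19].

The orbit must return to its starting position with very little loss. We achieve this with a binary counter that is operated by only two convex functions. Travelling far by many short projections is an idea of Hundal [10]. Imitating many projections by a few nearly parallel sets is an idea of Paszkiewicz [16] and Kopecká and Paszkiewicz [11]. Here there are two further restrictions: both projections are averaged with fixed weights at every step, and the condition number must stay under control.

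Section 2 collects the tools. Section 3 proves convergence below the threshold, and Section 4 constructs the example above it. Section 5 applies the example to problem (1.2).

## 2. Preliminaries

Let $H$ be a real Hilbert space, and write $t^+=\max\{t,0\}$.

**Definition 2.1.** A function $c:H\to\mathbb R$, given with a modulus $\varrho>0$, has *condition number at most $\kappa$* if it is $\varrho$-strongly convex and has a $\kappa\varrho$-Lipschitz gradient.

For such a function, the quadratic $m$ in (1.1) satisfies
$$m(z)\le c(z)\le m(z)+\frac{\kappa\varrho}2\|z-b\|^2 .\tag{2.1}$$

**Lemma 2.2.** *Let $m$ be a quadratic with Hessian $\varrho I$, let $B=\{m\le0\}\neq\emptyset$, and let $w\ne p$. Then $p=P_Bw$ if and only if, for some $\mu\ge0$,*
$$m(z)=\mu\langle w-p,z-p\rangle+\frac\varrho2\|z-p\|^2\qquad(z\in H).$$

Indeed, this identity says that $B$ has centre $p-\mu(w-p)/\varrho$ and has $p$ on its boundary.

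**Lemma 2.3.** [4] *Let $F:H\to\mathbb R$ be convex and continuous, let $L>0$, and put $f(x)=\min_z\{F(z)+\frac L2\|x-z\|^2\}$. Then $f\le F$, and $f$ is convex with an $L$-Lipschitz gradient. If $G\in\partial F(b-G/L)$, then*
$$\nabla f(b)=G,\qquad f(b)=F(b-G/L)+\frac{\|G\|^2}{2L}.$$

**Lemma 2.4.** [9] *Let $E_k,d_k\ge0$ satisfy*
$$E_{k+1}\le(1-\sigma_k)E_k+\sigma_k\mu_k,\qquad E_{k+1}\le E_k-d_k+\varphi_k,$$
*where $\sigma_k\in(0,1)$, $\sum\sigma_k=\infty$ and $\varphi_k\to0$. Suppose that $\limsup\mu_{k_m}\le0$ along every subsequence with $d_{k_m}\to0$. Then $E_k\to0$.*

## 3. The Algorithm and Its Convergence Analysis

**Assumption 3.1.**

1. Each $c_i$, $1\le i\le s$, has condition number at most $\kappa$, with modulus $\varrho_i$. The set $\Omega=\bigcap_i\{c_i\le0\}$ is nonempty.
2. The weights $\alpha_i$ are positive and have sum $1$.
3. $\upsilon_k\in(0,1)$, $\upsilon_k\to0$ and $\sum\upsilon_k=\infty$.

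**Algorithm A.**

**Step 0.** Choose $\iota\in\{0,1\}$ and $u,x_0,x_1\in H$. Put $k=1$.

**Step 1.** Compute
$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad b_k=x_k+\iota(y_k-x_k),\qquad w_k=\upsilon_ku+(1-\upsilon_k)y_k .$$

**Step 2.** Let $\widetilde C_{ik}$ be the ball (1.1) for $c_i$ at $b_k$. Compute
$$p_{ik}=P_{\widetilde C_{ik}}w_k,\qquad x_{k+1}=\sum_i\alpha_ip_{ik}.$$
Increase $k$ by one and go to Step 1.

Throughout the paper,
$$\vartheta=1-\iota/3,\qquad\lambda=1+1/\vartheta,\qquad n_\kappa=\log_\lambda\kappa .$$
Suppose that $0\le\beta_k\le\beta$. Put $v_k=x_{k+1}-x_k$ and $a_k=\|v_k\|$, and define
$$\Delta_k=a_k^2+a_{k-1}^2-2\frac{\beta_k}\beta\langle v_k,v_{k-1}\rangle^+,\qquad D_{ik}=\Delta_k+\|p_{ik}-x_{k+1}\|^2+\|w_k-y_k\|^2 .$$
Note that $D_{ik}\ge(a_k-a_{k-1})^2$. Given $\tau>0$, call step $k$ *$i$-regular* if $D_{ik}<\tau^2a_k^2$.

**Lemma 3.2.** *There is an absolute constant $C$ such that, for all sufficiently small $\tau$ and $\frac13\le\beta\le\frac13+\tau$, at most $C+\ln\kappa/\ln(\lambda-C\tau)$ consecutive steps are $i$-regular.*

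*Proof.* We omit the index $i$. Let $k$ be regular, and let $\varphi$ be the angle between $v_k$ and $v_{k-1}$. Since
$$\Delta_k=(a_k-a_{k-1})^2+2a_ka_{k-1}\Big(1-\frac{\beta_k}\beta(\cos\varphi)^+\Big),$$
we have $\beta_k=\frac13+O(\tau)$ and $v_{k-1}=v_k+O(\tau a_k)$. Consequently,
$$w_k-p_k=-\tfrac23v_k+O(\tau a_k),\qquad b_k-p_k=-\vartheta v_k+O(\tau a_k).$$
Let $m_k$ be the quadratic defining $\widetilde C_k$, and let $\mu_k$ be its coefficient in Lemma 2.2. Then
$$c(b_k)=m_k(b_k)=(1+O(\tau))\Big(\frac23\vartheta\mu_k+\frac\varrho2\vartheta^2\Big)a_k^2 .\tag{3.1}$$
In particular, $q_k:=c(b_k)/(\varrho a_k^2)\ge1/5$.

If $k-1$ is also regular, then $b_{k-1}-p_k=-(1+\vartheta)v_k+O(\tau a_k)$. Hence
$$c(b_{k-1})\ge m_k(b_{k-1})\ge(\lambda-O(\tau))c(b_k),$$
and so $q_{k-1}\ge(\lambda-C\tau)q_k$.

If $k+1$ and $k+2$ are also regular, then $b_{k+2}-p_k=(2-\vartheta)v_k+O(\tau a_k)$. By (2.1),
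$$0<c(b_{k+2})\le-\tfrac12\mu_ka_k^2+O(\kappa\varrho a_k^2).$$
Thus $\mu_k=O(\kappa\varrho)$, and (3.1) gives $q_k=O(\kappa)$. A block of $n\ge3$ regular steps therefore satisfies $(\lambda-C\tau)^{n-1}=O(\kappa)$. ∎

**Lemma 3.3.** *Let $\eta\in(0,1)$ and $\beta=\frac13+(1-\eta)\pi^2/(9n_\kappa^2)$. If $\kappa$ is sufficiently large in terms of $\eta$, there are numbers $|W_{ik}|\le\frac14$ such that, with $\nu=(1-\eta/2)\pi^2/n_\kappa^2$,*
$$D_{ik}\ge\nu a_k^2+W_{ik}a_k^2-W_{i,k-1}a_{k-1}^2\qquad(k\ge1).\tag{3.2}$$

*Proof.* By Lemma 3.2, we can fix $\tau=\tau(\eta)<1$ so that, for large $\kappa$, regular blocks have length at most $n=\lfloor(1+\eta/10)n_\kappa\rfloor$. Put
$$l=\lceil\sqrt n\,\rceil,\qquad\varphi=\frac\pi{n+2l},\qquad u_m=\sin((m+l)\varphi),\qquad W(m)=\frac{u_{m+1}}{u_m}-1 .$$
For $0\le m\le n$ we have $|W(m)|\le1/l+\varphi^2/2=o(1)$. Also, $2-2\cos\varphi\ge\nu$ for large $\kappa$.

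Let $W_{ik}=W(m)$, where $m$ is the number of consecutive $i$-regular steps ending at $k$, and let $W_{i0}=W(0)$. If $m\ge1$, the arithmetic–geometric mean inequality gives
$$(a_k-a_{k-1})^2\ge\Big(1-\frac{u_{m-1}}{u_m}\Big)a_k^2-W(m-1)a_{k-1}^2 .$$
Since $1-u_{m-1}/u_m=2-2\cos\varphi+W(m)$, this proves (3.2).

If $m=0$, then $a_k^2\le D_{ik}/\tau^2$ and $a_{k-1}^2\le4D_{ik}/\tau^2$. The right side of (3.2) is then at most $o(1)D_{ik}$. ∎

**Theorem 3.4.** *For every $\eta\in(0,1)$ there is $\kappa_0$, depending only on $\eta$, with the following property. If Assumption 3.1 holds with $\kappa\ge\kappa_0$ and*
$$0\le\beta_k\le\beta:=\frac13+(1-\eta)\frac{\pi^2}{9n_\kappa^2},$$
*then Algorithm A converges strongly to $x^*=P_\Omega u$.*

*Proof.* Put
$$\Pi_k=\langle x_{k+1}-x^*,v_k\rangle,\qquad\sigma_k=\sum_i\alpha_i\|p_{ik}-x_{k+1}\|^2,\qquad r_k=\langle w_k-y_k,x_{k+1}-x^*\rangle .$$
Averaging the inequalities $\langle w_k-p_{ik},p_{ik}-x^*\rangle\ge0$ gives $\langle w_k-x_{k+1},x_{k+1}-x^*\rangle\ge\sigma_k$. Therefore
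$$\Pi_k\le\beta_k\big(\Pi_{k-1}+\langle v_k,v_{k-1}\rangle\big)+r_k-\sigma_k\le B_k+r_k-\sigma_k,$$
where
$$B_k=\beta\Pi_{k-1}^++\frac\beta2(a_k^2+a_{k-1}^2-\Delta_k)\ge0 .$$
In particular, $\Pi_k^+\le B_k+r_k^+$.

Let $W_k=\sum_i\alpha_iW_{ik}$ and $2\gamma=\beta\nu-(3\beta-1)>0$. Define
$$E_k=(1-\beta)\|x_k-x^*\|^2+2\beta\Pi_{k-1}^++(\beta+\beta W_{k-1}+\gamma)a_{k-1}^2 .$$
For large $\kappa$, this lies between $\frac14$ and $3$ times $\|x_k-x^*\|^2+a_{k-1}^2$.

We combine the identity $\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2=2\Pi_k-a_k^2$ with the bounds on $\Pi_k$ and $\Pi_k^+$ and the average of (3.2). With $d_k=a_k^2+a_{k-1}^2+\sigma_k$, this yields
$$E_{k+1}\le E_k-\gamma d_k+\beta\|w_k-y_k\|^2+2(1-\beta)r_k+2\beta r_k^+ .\tag{3.3}$$

Put $t_k=\langle u-x^*,x_{k+1}-x^*\rangle^+$, and let $C$ denote constants independent of $k$. Since $w_k-y_k=\upsilon_k(u-y_k)$,
$$r_k\le\upsilon_k\big(t_k+2d_k-\tfrac12\|x_k-x^*\|^2\big),\qquad\|w_k-y_k\|^2\le C\upsilon_k^2(1+E_k).$$
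For large $k$, (3.3) therefore gives
$$E_{k+1}\le\Big(1-\frac{\upsilon_k}7\Big)E_k-\frac\gamma2d_k+2\upsilon_kt_k+C\upsilon_k^2 .\tag{3.4}$$
As $t_k\le E_k/28+d_k+C$, we eventually have $E_{k+1}\le(1-\upsilon_k/14)E_k+C\upsilon_k$. Hence $\{x_k\}$ is bounded.

Along a subsequence with $d_k\to0$, we have $b_k-x_{k+1}\to0$ and
$$c_i(b_k)\le\|\nabla c_i(b_k)\|\,\|p_{ik}-b_k\|\to0 .$$
By weak lower semicontinuity, all weak cluster points of $x_{k+1}$ along this subsequence lie in $\Omega$. Since $x^*=P_\Omega u$, it follows that $t_k\to0$ along it. Lemma 2.4 applied to (3.4) gives $E_k\to0$. ∎

## 4. A Non-convergent Orbit above the Threshold

**Theorem 4.1.** *Fix $s\ge2$, the weights, $\iota\in\{0,1\}$ and $\eta\in(0,1)$. For every sufficiently large $\kappa$ there are $u,x_0,x_1\in\ell^2$ and $\upsilon_*>0$ with the following property. For each sequence $\{\upsilon_k\}\subset[0,\upsilon_*]$, there are functions $c_1,\dots,c_s$ with condition numbers at most $\kappa$ and $c_i(u)<0$ for which Algorithm A, with*
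$$\beta_k\equiv\beta:=\frac13+(1+\eta)\frac{\pi^2}{9n_\kappa^2},$$
*generates a bounded sequence with no weak limit.*

We may assume $s=2$, because we can take $c_2=\dots=c_s$. Put $N=\lfloor n_\kappa-\sqrt{n_\kappa}\rfloor$. For large $\kappa$,
$$\Big(1+\frac\eta2\Big)\frac{\pi^2}{9N^2}\le\beta-\frac13\le\frac3{N^2}.\tag{4.1}$$
All asymptotic notation below refers to $N\to\infty$ and is uniform over the steps constructed. Constants may depend on $\eta$ and the weights. A quantity is *polynomial* if it is at most $N^{O(1)}$, and *moderate* if it is at most $\exp(O(\ln^2N))$. It suffices to obtain condition numbers bounded by $\lambda^N$ times a moderate factor.

The orbit repeats two parts. First comes a straight run of $N$ steps, which gains energy of order $N^{-3}$ and forces both constraint values to fall by about $\lambda^N$. Then a return path restores both values and loses only $O(N^{-4})$.

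### 4.1. Recovering the constraints from an orbit

**Lemma 4.2.** *Let $Q$ exceed a suitable absolute constant, and let $0<\beta\le\frac12$. Let $x_k$ and $p_{ik}$ be points of norm at most $2$ in a Hilbert space $H_0$, with $x_{k+1}=\sum_i\alpha_ip_{ik}$. Define $y_k$ and $b_k$ by Step 1 with $\beta_k=\beta$, and put*
$$h_{ik}(z)=\langle y_k-p_{ik},z-p_{ik}\rangle .$$
*Assume the following.*

1. *$h_{ik}(b_k)\ge1/Q$.*
2. *There are numbers $\phi_{ik}\in[1,\Gamma]$ such that $\ell_{ik}:=\phi_{ik}h_{ik}/h_{ik}(b_k)$ satisfies*
$$\ell_{ik}(b_j)\le\phi_{ij}-\phi_{ik}/Q\qquad(j\ne k).\tag{4.2}$$
3. *The numbers $h_{ik}(0)$ have period $T\le Q$ in $k$, and*
$$\gamma:=-\frac1T\sum_{k=1}^T\sum_i\alpha_ih_{ik}(0)\ge\frac1Q .$$

*Then there are $u\in H_0\oplus\mathbb R$ and a bounded sequence $\{x_k'\}$ with $H_0$-component $\{x_k\}$ that have the following property. For every $\{\upsilon_k\}\subset[0,Q^{-11}]$, the sequence $\{x_k'\}$ is an orbit of Algorithm A for some functions with condition numbers at most $Q^{18}\Gamma$ and $c_i(u)<0$.*

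*Proof.* Constants in this proof are absolute. The number $\mu_{ik}=\phi_{ik}/h_{ik}(b_k)$ lies in $[\phi_{ik}/C,Q\phi_{ik}]$. The difference $\ell_{ij}(b_j)-\ell_{ik}(b_j)$ is at least $\phi_{ik}/Q$, and also at least $\phi_{ij}-CQ\phi_{ik}$. Hence it is at least $(\phi_{ij}+\phi_{ik})/(CQ^2)$.

We first create a feasible point. Put $\gamma_{ik}=h_{ik}(0)+\gamma$. There is a $T$-periodic sequence $(S_k)_{k\in\mathbb Z}$ with $S_1=0$ and $S_k-S_{k+1}=\sum_i\alpha_i\gamma_{ik}$. Then $z_k=\sum_{l\ge0}\beta^lS_{k-l}=O(Q)$ satisfies
$$z_k+\beta(z_k-z_{k-1})-z_{k+1}=\sum_i\alpha_i\gamma_{ik}.$$
Let $x_k'=(x_k,Q^{-3}z_k)$ and $u=(0,-Q^3)$. Define $y_k',b_k',w_k'$ by Step 1, and put
$$p_{ik}'=y_k'-(y_k-p_{ik},\,Q^{-3}\gamma_{ik}),\qquad h_{ik}'(z)=\langle w_k'-p_{ik}',z-p_{ik}'\rangle .$$
Then $x_{k+1}'=\sum_i\alpha_ip_{ik}'$, and
$$h_{ik}'(b_j')=h_{ik}(b_j)+O(Q^{-5}),\qquad h_{ik}'(u)=-\gamma+O(Q^{-5}).$$

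Now fix $i$ and omit it. With $\varrho=Q^{-10}$, consider the affine functions
$$\widetilde\ell_k(z)=\mu_kh_k'(z)+\frac\varrho2\|z-p_k'\|^2-\frac\varrho2\|z-u\|^2,\qquad G_k=\nabla\widetilde\ell_k .$$
The quadratic terms are $O(Q^{-4})$ at $u$ and at every $b_j'$. Thus, for $j\neq k$,
$$\widetilde\ell_j(b_j')-\widetilde\ell_k(b_j')\ge\frac{\phi_j+\phi_k}{2Q^3},\qquad\widetilde\ell_k(u)\le-\frac{\phi_k}{2Q^3},\qquad\|G_k\|\le2Q^2\phi_k .$$
Put $L=8Q^7\Gamma$ and $F=\sup_k\{\widetilde\ell_k+\|G_k\|^2/(2L)\}$. Then $F$ is convex and Lipschitz, $F(u)<0$, and
$$\widetilde\ell_j(b_j')-\widetilde\ell_k(b_j')\ge\frac{\|G_j-G_k\|^2}{2L}.$$
The last inequality says that the $j$th term attains the supremum at $b_j'-G_j/L$. So the envelope $f$ of Lemma 2.3 has tangent plane $\widetilde\ell_j$ at $b_j'$.

Set $c=f+\frac\varrho2\|\cdot-u\|^2$. Then $c(u)<0$, and the condition number is at most $1+L/\varrho\le Q^{18}\Gamma$. The quadratic (1.1) at $b_k'$ is $\mu_kh_k'+\frac\varrho2\|\cdot-p_k'\|^2$. By Lemma 2.2, the projection of $w_k'$ onto its ball is $p_k'$. ∎

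### 4.2. The return path

A *move* from $\zeta$ to $\zeta'$ consists of an affine function $\psi$ and a *duration* $t>0$ such that
$$\psi(\zeta)=1+o(1),\qquad\psi(\zeta')=1+o(1),\qquad\zeta'-\zeta=-t(\nabla\psi+o(1)).$$
It is approximately a piece of the descending gradient flow of $\ln\psi$. A *chain* is a finite sequence of consecutive moves. The total duration will measure the energy lost.

We write $X,Y,Y_1,\dots,Y_J$ for the coordinates of $\mathbb R^{J+2}$. The *axis* is the $X$-axis, $\mathbf e$ is its unit vector, and $\xi^\perp$ is the component of $\xi$ orthogonal to it.

**Lemma 4.3.** *There are $J,M=O(\ln N)$, two lists $\mathcal O$ and $\mathcal I$ of $M$ affine functions on $\mathbb R^{J+2}$ with polynomial coefficients, and a chain of polynomially many moves, such that:*

1. *The chain starts at $0$, stays in the ball of radius $1+o(1)$, and has total duration $O(N^{-4})$. It ends at distance $O(N^{-2})$ from the axis, with $X=-X_*$, where $X_*=1+o(1)$.*
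2. *Each move uses $\psi=F/\nu$ with $F$ in one of the lists, and $\nu$, $1/\nu$, $1/t$ are polynomial. The outward moves, which use $\mathcal O$, precede the inward moves, which use $\mathcal I$.*
3. *The members of $\mathcal O$ do not depend on $X$, and $X=0$ along the outward moves.*
4. *The members of $\mathcal I$ are linear and nondecreasing in $X$, and $Y\ge N^{-3}$ along the inward moves.*

*Proof.* We begin in the $(X,Y)$-plane, without limiting the number of functions. Go outward from $(0,0)$ to $(0,1)$ in $N^5$ equal moves. The move starting at $(0,a)$ uses $\psi=1+N^4(a-Y)$ and $t=N^{-9}$.

Next, identify the plane with $\mathbb C$ and make the inward moves
$$\zeta'=(1-N^{-9}+\mathrm iN^{-5})\zeta,\qquad\psi=\frac{\langle(1-\mathrm iN^4)\zeta,\cdot\rangle}{|\zeta|^2},\qquad t=N^{-9}|\zeta|^2,$$
until $Y\le N^{-2}$. This takes $O(N^5)$ moves, during which $|\zeta|=1+O(N^{-4})$ and $Y\ge N^{-2}/2$.

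The outward functions have the form $p-qY$ and the inward ones have the form $pX+qY$, with $0\le p,q\le2N^4$. Rounding $p$ and $q$ to multiples of $1/N$ preserves the definition of a move. By binary expansion, each $\psi$ is then the sum of a subfamily of $\chi_1,\dots,\chi_J$, where this family consists of

- $2^l/N$ and $-2^lY/N$ in the outward part,
- $2^lX/N$ and $2^lY/N$ in the inward part,

with $0\le l\le6\log_2N$. Put $U=1$ in the outward part and $U=Y$ in the inward part. For a sufficiently high power $S$ of $N$, the corresponding list is
$$\chi_j+SY_j,\qquad SY_j,\qquad N^{10}U\pm SY_j\quad(1\le j\le J),\qquad-S\sum_jY_j .$$

Consider a planar move from $\zeta$ to $\zeta'$. Let $F^j=\chi_j+SY_j$ if $\chi_j$ occurs in $\psi$, and $F^j=SY_j$ otherwise. Let $F^0=-S\sum_jY_j$. Then $\sum_{j=0}^JF^j=\psi$. Above each planar point there is a unique *balanced* point, at which all the $F^j$ are equal. Above $\zeta$ and $\zeta'$ it satisfies $|SY_j|\le3N^5$.

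Inductively, we are at a point above $\zeta$ with $|SY_j|\le3N^5$. For each $j$ in turn, if $SY_j$ differs from its balanced value above $\zeta$ by more than $1/N$, correct it by travelling along $-\nabla(N^{10}U\pm SY_j)$. With $\nu=N^{10}U(\zeta)$ this is a move, and $1/t$ is polynomial. Its duration and its effect on $Y$ are $O(N^{15}/S^2)$. After these corrections, $(J+1)F^j=1+o(1)$ for every $j$.

Join the resulting point to the balanced point above $\zeta'$. For $S$ large enough, this segment has vector $-t(\nabla\psi+e)$ with $\|e\|=o(1)$, where $t$ is the duration of the planar move. Cut it into $n$ equal parts, and replace each part by the $J+1$ displacements
$$-\frac t{n(J+1)}\big((J+1)\nabla F^j+e\big),\qquad0\le j\le J .$$
If $n$ is a sufficiently high power of $N$, the new vertices are so close to the segment that these are moves, with $\nu=1/(J+1)$. Their durations add up to $t$. In the outward part nothing changes $X$. All four assertions follow. ∎

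We now let two convex functions imitate the whole list. One more coordinate $Z$ selects the member in use.

**Lemma 4.4.** *There are convex functions $\Psi_1,\Psi_{\rm out},\Psi_{\rm in}$ on $E=\mathbb R^{J+3}$ and a moderate $Q_0\ge N^{10}$ such that:*

*(a) The functions are $Q_0$-Lipschitz and are at most $Q_0$ on the ball of radius $2$. The functions $\Psi_1$ and $\Psi_{\rm out}$ do not depend on $X$, and $\Psi_{\rm in}$ is nondecreasing in $X$. Moreover, $\Psi_1(0)=\Psi_{\rm in}(0)=0$ and $\Psi_1(\xi)\ge\|\xi^\perp\|$.*

*Put $\delta=Q_0^{-10}$ and $\epsilon=\delta^{10}$. For each nonempty $I\subseteq\{1,2\}$, let a number $\tau_I\asymp\epsilon^2$ be given. Then there is a path*
$$\hat\xi_{k+1}=\hat\xi_k-\tau_{I_k}\sum_{i\in I_k}\alpha_iG_{ik}\tag{4.3}$$
*with $O(N^{-4}\epsilon^{-2})$ steps, which starts at $0$ and stays in the ball of radius $1+o(1)$. It consists of outward, inward and landing steps, in this order, and satisfies:*

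*(b) For $i\in I_k$, let $\Psi=\Psi_1$ if $i=1$. If $i=2$, let $\Psi$ be $\Psi_{\rm out}$ or $\Psi_{\rm in}$ according to the type of step. Then, for some $g\in\partial\Psi(\hat\xi_k)$,*
$$G_{ik}=(1+o(1))\frac g{\Psi(\hat\xi_k)}+o(1).$$
*In outward and inward steps, $\Psi(\hat\xi_k)\ge1/Q_0$.*

*(c) There are at least $1/\epsilon$ outward steps. In them $X=0$, $G_{ik}\perp\mathbf e$ and $\Psi_{\rm in}(\hat\xi_k)\le0$.*

*(d) In landing steps $I_k=\{1\}$, $X=-X_*$ and $\Psi_1(\hat\xi_k)>\delta$. At the final point $X=-X_*$ and $\Psi_1\le\delta$.*

*Proof.* Write $\mathcal I=(F_1,\dots,F_M)$ and $\mathcal O=(F_{M+1},\dots,F_{2M})$. Let $D$, $K$, $R$ be sufficiently high powers of $N$, chosen in this order. In particular, we require $DN^{-3}\ge10(1+|F_m|)$ on the ball of radius $2$. Define
$$A_m=\begin{cases}RZ-mDY,&m\le M,\\ RZ-2mD,&m>M,\end{cases}\qquad B_m=F_m-A_m,$$
$$\Psi_1(\xi)=\max\Big\{\|\xi^\perp\|,\ \max_mK^mA_m(\xi)\Big\},\qquad\Psi_{\rm in}=\max_{m\le M}K^{-m}B_m,\qquad\Psi_{\rm out}=\max_{m>M}K^{-m}B_m .$$
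The number $Q_0=K^{2M}R^2$ is moderate, and (a) holds.

Consider a move of Lemma 4.3 from $\zeta$ to $\zeta'$, with $\psi=F_m/\nu$. Suppose that we are at a point above $\zeta$ with $0\le RZ\le5MD$. We imitate the move in two stages. Their steps are called outward or inward according to the type of the move.

*Selecting $m$.* If $A_m>\alpha_1F_m$, take steps with $I_k=\{1\}$ until this inequality fails. If instead $A_m<\alpha_1F_m$, which means $B_m>\alpha_2F_m$, take steps with $I_k=\{2\}$ until that inequality fails. In both cases use $G_{ik}=g/\Psi(\hat\xi_k)$, where $g$ is the gradient of a maximal piece of $\Psi$.

Let $C_0$ denote polynomial bounds independent of $R$. As long as the coordinates other than $Z$ stay within $1/R$ of $\zeta$, we have $F_m=(1+o(1))\nu$ and $\Psi\ge1/Q_0$. The maximal piece is then a positive multiple of some $L\in\{A_l,B_l\}$ with $0<L(\hat\xi_k)\le C_0$, and $G_{ik}=\nabla L/L(\hat\xi_k)$.

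Each step therefore moves $Z$ in the required direction by at least $\epsilon^2R/C_0$. It moves the other coordinates at most $C_0/R$ times as far as it moves $Z$. It changes $A_m$ and $B_m$ by $O(\epsilon)$. The stopping rule is met before $RZ$ leaves $[0,5MD]$. Hence the other coordinates change by at most $C_0/R^2$ in total, which justifies the proviso above. The stage takes at most $C_0R^{-2}\epsilon^{-2}$ steps and ends with $A_m=\alpha_1F_m+O(\epsilon)$.

*Making the move.* Join the current point to the point above $\zeta'$ at which $A_m=\alpha_1F_m$. For $R$ large enough, this segment has vector $-t(\nabla F_m/\nu+e)$ with $\|e\|=o(1)$. Along it,
$$A_m=(1+o(1))\alpha_1\nu,\qquad B_m=(1+o(1))\alpha_2\nu .$$
By the choice of $D$, we have $A_l<0$ for $l>m$ and $B_l<0$ for $l<m$. By the choice of $K$, the $m$th pieces are therefore maximal in $\Psi_1$ and in the relevant one of $\Psi_{\rm in},\Psi_{\rm out}$.

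Divide the segment into $n=\lceil t/\tau_{\{1,2\}}\rceil\ge1/\epsilon$ equal steps with $I_k=\{1,2\}$. Then (4.3) and (b) hold with
$$G_{1k}=\frac t{n\tau_{\{1,2\}}}\Big(\frac{\nabla A_m}{\alpha_1\nu}+e\Big),\qquad G_{2k}=\frac t{n\tau_{\{1,2\}}}\Big(\frac{\nabla B_m}{\alpha_2\nu}+e\Big).$$
For $R$ large enough, imitating the whole chain takes $O(N^{-4}\epsilon^{-2})$ steps.

To complete (c), we check that $B_l\le0$ for $l\le M$ in all outward steps. During the first selection, which starts at $0$, the other coordinates have norm at most $Z$. Since $B_l$ is linear, $B_l\le(C_0-R)Z\le0$. In later outward steps $RZ\ge2(M+1)D$, so $B_l<0$ by the choice of $D$.

*Landing.* Finally, while $\Psi_1>\delta$, take steps with $I_k=\{1\}$ and $G_{1k}=g/\Psi_1(\hat\xi_k)$, where $g\in\partial\Psi_1(\hat\xi_k)$. They leave $X$ unchanged. Convexity gives $\langle G_{1k},\hat\xi_k^\perp\rangle\ge1$, and $\|G_{1k}\|\le Q_0/\delta$. So each step reduces $\|\hat\xi_k^\perp\|^2$ by at least $\alpha_1\tau_{\{1\}}$. This quantity starts at $O(N^{-4})$, so landing takes $O(N^{-4}\epsilon^{-2})$ steps. ∎

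### 4.3. Proof of Theorem 4.1

We verify the hypotheses of Lemma 4.2 in $H_0=E\oplus\ell^2$. The orbit will be
$$x_k=(\xi_k,\epsilon e_k),$$
where $(e_k)_{k\ge0}$ is the standard basis and $\{\xi_k\}$ is periodic. Bars denote the $E$-components of $y_k$ and $b_k$.

**Step 1: the second component.** Put
$$d_k=(1+\beta)e_k-\beta e_{k-1}-e_{k+1},\qquad\tilde b_k=e_k+\iota\beta(e_k-e_{k-1}).$$
Direct calculation gives
$$\langle d_k,\tilde b_k-\tilde b_j\rangle\ge1+\beta\ge\tfrac43\qquad(j\ne k).\tag{4.4}$$
If $y_k-p_{ik}$ has second component $\theta\epsilon d_k$, that component contributes $\epsilon^2\Theta(\theta)$ to $h_{ik}(b_k)$, where
$$\Theta(\theta)=\theta^2\|d_k\|^2-(1-\iota)\theta\beta(1+2\beta)=\theta\Big(\frac{26}9\theta-\frac59(1-\iota)+o(1)\Big).$$

For $I=\{1,2\}$, take $\theta_1=\theta_2=1$. If $I$ is a singleton, give the index outside $I$ the value $\theta=\frac13$, and determine the other value from $\alpha_1\theta_1+\alpha_2\theta_2=1$. Put $\omega=\min\{\alpha_1,\alpha_2\}/9$. Then $\Theta(\theta_i)\asymp1$, and
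$$\frac{4\theta_i}{3\Theta(\theta_i)}\ge\begin{cases}4\omega,&i\in I,\\ 4/3,&i\notin I.\end{cases}\tag{4.5}$$
Apply Lemma 4.4 with $\tau_I=(1-2\omega)\epsilon^2\Theta(\theta_i)/(1-\beta)$, where $i\in I$. Number its steps $k=N+1,\dots,T$ and call them *return steps*. Then $T\epsilon^2=O(N^{-4})$ and $\|G_{ik}\|\le\delta^{-2}$.

**Step 2: the straight run.** For $0\le k\le N$, let
$$a_k=\sigma\sin\frac{\pi k}{N+1},\qquad\text{where }\sigma\text{ is fixed by }\quad\sum_{k=1}^Na_k+\frac\beta{1-\beta}a_N=X_* .$$
Thus $\sigma\asymp1/N$. For $1\le k\le N$, put
$$X_1=-X_*,\qquad X_{k+1}=X_k+a_k,\qquad\bar X_k=X_k+\iota\beta a_{k-1},\qquad r_k=X_{k+1}-\bar X_k .$$
Then $X_{N+1}=\beta X_N$. Since $a_{k-1}\le2a_k$, both $r_k$ and $a_k-\beta a_{k-1}$ are comparable to $a_k\ge a_1\asymp N^{-2}$.

Define numbers $\Lambda_k$ and affine functions $L_k$ backwards by
$$\Lambda_N=1,\qquad L_k(t)=\Lambda_k\frac{X_{k+1}-t}{r_k},\qquad\Lambda_{k-1}=\Big(1+\frac1N\Big)L_k(\bar X_{k-1}).$$
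The $\Lambda_k$ decrease with $k$, and
$$\frac{\Lambda_{k-1}}{\Lambda_k}=\Big(1+\frac1N\Big)\frac{r_{k-1}+a_k}{r_k}=\lambda+O\Big(\frac1{\min\{k,N+1-k\}}\Big).$$
Consequently,
$$\Lambda_1\le\lambda^NN^{O(1)}.\tag{4.6}$$

We have $L_k\le L_{k-1}$ on $(-\infty,\bar X_{k-1}]$. So for $j<k$,
$$L_k(\bar X_j)\le L_{j+1}(\bar X_j)=\Lambda_j-\frac{\Lambda_j}{N+1}.$$
For $k<N$ we also have $L_k(\bar X_{k+1})\le0$, and $L_k\le-\Lambda_k/2$ on $[X_{k+2},\infty)$. Together with $\Lambda_{k+1}\asymp\Lambda_k$, these facts give
$$L_k(\bar X_j)\le\Lambda_j-\frac{\Lambda_k}{N+1}\qquad(j\ne k).\tag{4.7}$$

**Step 3: the closed orbit.** Let $\xi_N=X_N\mathbf e$, and put
$$\xi_k=\beta\xi_{k-1}+(1-\beta)\hat\xi_k\qquad(N+1\le k\le T+1).$$
With $q=\iota\beta/(1+\iota\beta)$, set
$$\xi_1=\xi_{T+1},\qquad\xi_k=X_k\mathbf e+q^{k-1}\xi_1^\perp\quad(2\le k\le N-1),$$
and extend with period $T$.

For $N+1\le k\le T+1$, the recursion gives
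$$\xi_k-\hat\xi_k=\beta^{k-N}X_N\mathbf e+O(\epsilon),\qquad\bar y_k-\hat\xi_k=\beta(\xi_k-\hat\xi_k).\tag{4.8}$$
After the outward steps, the term along $\mathbf e$ is itself $O(\epsilon)$.

On the run, $\xi_k=X_k\mathbf e+O(\delta)$ and $\bar b_k=\bar X_k\mathbf e+O(\delta)$. The choice of $q$ gives $\bar b_k^\perp=0$ for $2\le k<N$, and $\bar b_N^\perp=O(3^{-N})$. Hence
$$\Psi_1(\bar b_1)\le(1+o(1))\delta,\qquad\Psi_1(\bar b_k)=o(\delta)\quad(2\le k\le N).\tag{4.9}$$

On the run, put $p_{1k}=p_{2k}=x_{k+1}$. In a return step, take the values $\theta_i$ belonging to $I_k$ and put
$$y_k-p_{ik}=\big((1-2\omega)\epsilon^2\Theta(\theta_i)G_{ik},\ \theta_i\epsilon d_k\big),$$
where $G_{ik}=0$ for $i\notin I_k$. Use the same rules in every period. In return steps $\bar y_k-\xi_{k+1}=(1-\beta)(\hat\xi_k-\hat\xi_{k+1})$, so (4.3) gives $x_{k+1}=\sum_i\alpha_ip_{ik}$.

By (4.8) and Lemma 4.4(c), in return steps
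$$h_{ik}(b_k)=\epsilon^2\Theta(\theta_i)\big(1+O(\epsilon\delta^{-2})\big).\tag{4.10}$$
On the run,
$$h_{ik}(b_j)=(a_k-\beta a_{k-1})\big(X_{k+1}-X(\bar b_j)\big)+O(\delta).\tag{4.11}$$
Thus hypothesis 1 of Lemma 4.2 holds with a moderate $Q$.

**Step 4: the energy balance.** Let $v_k=\xi_{k+1}-\xi_k$. Since $p_{ik}-x_{k+1}=O(\epsilon)$,
$$-\sum_i\alpha_ih_{ik}(0)=\langle\beta v_{k-1}-v_k,\xi_{k+1}\rangle+O(\epsilon^2).$$
The numbers $h_{ik}(0)$ are periodic, and summation over one period gives
$$2T\gamma=(3\beta-1)\sum\|v_k\|^2-\beta\sum\|v_k-v_{k-1}\|^2+O(N^{-4}).$$
By (4.8), the return steps contribute $O(N^{-4})$ to both sums. For the run, $V=\sum_{k=1}^Na_k^2\asymp1/N$ and
$$\sum_{k=1}^N(a_k-a_{k-1})^2\le\Big(2-2\cos\frac\pi{N+1}\Big)V\le\frac{\pi^2}{N^2}V .$$
By (4.1),
$$2T\gamma\ge\Big(\frac\eta6-o(1)\Big)\frac{\pi^2}{N^2}V-O(N^{-4})\ge\frac1{CN^3}.$$
This proves hypothesis 3 with a moderate $Q$.

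**Step 5: the function values.** Define
$$\Phi_1=(1+\omega)\frac{\Lambda_1}\delta\Psi_1,\qquad\Phi_{\rm out}=\frac{\Psi_{\rm out}}{Q_0},\qquad\Phi_{\rm in}=Q_0^2\Lambda_1\Psi_{\rm in}.$$
Assign the numbers $\phi_{ik}$ periodically as follows.

| Step | $\phi_{ik}$ | Lower bound |
|---|---|---|
| run | $\Lambda_k$ | $1$ |
| outward or inward, $i=1\in I_k$ | $\Phi_1(\hat\xi_k)$ | $Q_0\Lambda_1$ |
| landing, $i=1$ | $\Phi_1(\hat\xi_k)$ | $(1+\omega)\Lambda_1$ |
| outward, $i=2\in I_k$ | $\Phi_{\rm out}(\hat\xi_k)$ | $Q_0^{-2}$ |
| inward, $i=2\in I_k$ | $\Phi_{\rm in}(\hat\xi_k)$ | $Q_0\Lambda_1$ |
| return, $i\notin I_k$ | $\Lambda_1\delta^{-2}$ | $Q_0\Lambda_1$ |

The last value bounds all three functions $\Phi$ on the ball of radius $2$. We verify (4.2) for $j\ne k$ in three cases.

*Case 1: $k$ is a return step and $i\notin I_k$.* Here (4.4) and (4.5) give $\ell_{ik}(b_j)\le-\phi_{ik}/3$.

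*Case 2: $k$ is a return step and $i\in I_k$.* By (4.4), (4.5), (4.8) and (4.10),
$$\frac{\ell_{ik}(b_j)}{\phi_{ik}}\le1+(1-2\omega)\langle G_{ik},\bar b_j-\hat\xi_k\rangle-4\omega+o(1).$$
Let $\Phi$ be the function that defines $\phi_{ik}$. Lemma 4.4(b) and the subgradient inequality give
$$\ell_{ik}(b_j)\le(1-\omega)\Phi(\bar b_j)^+-\omega\phi_{ik}.$$
It remains to show that $(1-\omega)\Phi(\bar b_j)^+\le\phi_{ij}+o(\phi_{ik})$.

This is clear if $j$ is a return step with $i\notin I_j$. If $\phi_{ij}$ is defined by the same $\Phi$, then $\Phi(\bar b_j)=(1+o(1))\phi_{ij}$ by (4.8) and Lemma 4.4(a). The remaining possibilities are these:

- $\Phi=\Phi_1$ and $j$ is on the run. Use (4.9), $(1-\omega)(1+\omega)<1$ and $\phi_{ik}\ge\Lambda_1$.
- $\Phi=\Phi_{\rm out}$ and $j$ is inward or on the run. Then $\Phi(\bar b_j)\le1\le\phi_{ij}$.
- $\Phi=\Phi_{\rm in}$ and $j$ is outward or on the run. By (4.8) and Lemma 4.4(a),(c), we have $\Psi_{\rm in}(\bar b_j)^+=O(Q_0\delta)=o(1/Q_0)$. Hence $\Phi(\bar b_j)^+=o(\phi_{ik})$.

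*Case 3: $k$ is on the run.* If $j\equiv k\pmod T$, then $\phi_{ij}=\phi_{ik}$ and (4.4) gives $h_{ik}(b_j)\le h_{ik}(b_k)-\epsilon^2$, which suffices. Otherwise we use (4.11) in the form
$$\ell_{ik}(b_j)=L_k(X(\bar b_j))+O(Q_0^{-9})\Lambda_k .$$
There are four possibilities:

- If $j$ is on the run, apply (4.7).
- If $j$ is a landing step and $i=1$, then $X(\bar b_j)=X_1+O(\epsilon)$. So $\ell_{ik}(b_j)\le(1+o(1))\Lambda_1$, while $\phi_{ij}\ge(1+\omega)\Lambda_1$.
- If $j$ is outward and $i=2\in I_j$, then $X(\bar b_j)\ge X_{N+1}-O(\epsilon)$. For $k<N$ this gives $\ell_{ik}(b_j)\le-\Lambda_k/3$. For $k=N$ it gives $\ell_{ik}(b_j)\le O(Q_0^{-9})$, while $\phi_{ij}\ge Q_0^{-2}$ and $\phi_{ik}=1$.
- In all other cases $\phi_{ij}\ge Q_0\Lambda_1$, while $\ell_{ik}(b_j)=O(N^2\Lambda_1)$.

Thus (4.2) holds with a moderate $Q$. After multiplying all $\phi_{ik}$ by $Q_0^2$, hypothesis 2 holds with $\Gamma=Q_0^2\delta^{-2}\Lambda_1$.

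By (4.6), Lemma 4.2 now gives condition numbers at most $\lambda^N\exp(O(\ln^2N))\le\kappa$. The resulting orbit lies in $E\oplus\ell^2\oplus\mathbb R$, which is isometric to $\ell^2$. Its $E$-component is periodic and nonconstant, so it has no weak limit. ∎

Theorems 3.4 and 4.1 together prove Theorem 1.1.

## 5. Application to the Multiple-sets Split Feasibility Problem with Multiple Output Sets

The example limits how far (1.4) can be relaxed in the full method (1.3).

**Corollary 5.1.** *Fix $s\ge2$, constant positive weights, either choice of base point, and bounded linear operators $T_1,\dots,T_r$ from $\ell^2$ into Hilbert spaces. Let $\beta>\frac13$ and $\varepsilon>0$. If (1.4) is weakened by taking $\varepsilon_k\equiv\varepsilon$, then (1.3) can fail to converge weakly on a consistent problem (1.2), with constant $\beta_k<\beta$ and with $\{\upsilon_k\}$ as in Assumption 3.1. As $\beta\downarrow\frac13$, the condition numbers can be kept below*
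$$\exp\Big((1+o(1))\frac{\pi\ln\lambda}{3\sqrt{\beta-1/3}}\Big).$$

*Proof.* Choose $\eta$ and $\kappa$ in Theorem 4.1 so that its inertial parameter is less than $\beta$. Letting $\eta\to0$ slowly as $\beta\downarrow\frac13$ gives the stated bound on $\kappa$.

Replacing $c_i$ by $c_i(\cdot/t)$, and $u,x_0,x_1$ by $tu,tx_0,tx_1$, scales the orbit by $t$ and preserves the condition numbers. For small $t$, the weakened safeguard holds.

Describe $Q_j$ by $\|y\|^2-R_j^2\le0$ with modulus $2$, where $R_j$ is so large that $Q_j$ contains $T_ju$ and every $T_jy_k$. Then $\widetilde Q_{jk}=Q_j$ and the output step vanishes, so (1.3) is Algorithm A. The stopping test $x_{k+1}=y_k$ of [18] is never met. ∎

**Remark 5.2.** The matching convergence result, Theorem 3.4, does not cover weights that vary with $k$ or active output constraints. For those cases we obtain only the upper bound on the admissible inertia. The example uses two distinct constraints, which depend on the anchoring sequence, and it requires that sequence to be uniformly small. Theorem 1.1 is asymptotic, and we do not determine $\beta^*(\kappa)$ for any fixed $\kappa$.
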